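# Distance to Degeneracy and the Cost of Matrix Completion: A Sharp Bound for Incoherent Instances of Fixed Rank under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yalcin, Lavaei and Sojoudi proposed to measure the difficulty of a generalized matrix completion instance by the inverse $\mathbb D$ of its distance to the instances with several solutions. Their guarantees concern rank one. We show that this metric, with the weighting they recommend, determines the worst-case cost of noiseless recovery in every fixed rank $r\ge2$ when the incoherence is bounded. A randomized algebraic algorithm recovers the $n\times n$ ground truth exactly in expected time $2^{O(\mathbb D/n)}$ times a polynomial in the input length. It needs no randomness, expansion or genericity in the instance. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor for $\mathbb D$ between $n\log n$ and $n^2$, so the threshold for polynomial time is $\mathbb D=\Theta(n\log n)$. Without incoherence, the exponent of the algorithm grows by at most a logarithmic factor. Both bounds extend to rectangular matrices.

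## 1 Introduction

Many estimation problems ask for a low-rank matrix of which only some entries are known. For a ground truth $M^*=U^*(U^*)^T$ with $U^*\in\mathbb R^{n\times r}$, the *generalized matrix completion problem* is

$$\min_{U\in\mathbb R^{n\times r}}\ \sum_{i,j\in[n]}C_{ij}\big[(UU^T)_{ij}-M^*_{ij}\big]^2, \tag{1.1}$$

where $C$ is a symmetric matrix of non-negative weights. Its support $\Omega$ is the set of observed entries. The problem is NP-hard in every fixed rank $r\ge2$ [10]. Most recovery guarantees therefore assume that $\Omega$ is random or resembles a random set.

Zhang, Yalcin, Lavaei and Sojoudi [26] suggested replacing such assumptions by one number. They call an instance degenerate if its observations do not determine $M^*$. Their *complexity metric* $\mathbb D_\alpha$ is the inverse distance to the degenerate instances, where changes of $C$ have weight $\alpha$ and changes of $U^*$ have weight $1-\alpha$. Both of their preferred weights satisfy $1-\alpha=\Theta(1/n)$, and they suggest that $\mathbb D_\alpha/n$ is a dimension-free measure of difficulty.

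In rank one, they prove that the landscape of (1.1) is benign when the metric is close enough to its minimum. Rank-one instances, however, can always be solved by propagating ratios along the observed entries. The ranks in which recovery is computationally hard were left open:

> *Does the distance to degeneracy control the cost of recovering a matrix of rank greater than one, and if so, at what rate?*

We answer this question for exact, noiseless recovery. Write $s=\max\{2,\,2(1-\alpha)\mathbb D_\alpha\}$, which has order $\mathbb D_\alpha/n$ for the preferred weights.

1. Every instance of rank $r$, incoherence $\mu$ and input length $L$ with finite metric can be solved in expected time
$$\exp\big[O\big(r^2s\log(2r)+rs\log\min\{\mu,s\}\big)\big]\,L^{O(1)}.$$
If any entry is missing, then $r\le s$. Thus a bound on $s$ alone gives polynomial time.

2. Under the randomized Exponential Time Hypothesis (ETH), time $2^{\Omega(s)}$ is necessary for the preferred weights in the range $\log n\ll s\le n$. This holds in every fixed rank $r\ge2$, even when $\mu\le64$.

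3. Under the same hypothesis, a constant weight $\alpha$ gives no such guarantee. Instances whose metric has the smallest possible order can then require time $2^{\Omega(n)}$.

4. Both bounds extend to the asymmetric problem. They also show that, in fixed rank $r\ge2$, first-order identifiable instances that stay unique after any $k$ rows and columns are deleted have exponent $O(n/k)$, which is optimal under randomized ETH.

The algorithm is not a local search method, and we make no claim about the landscape of (1.1). The lower bound applies to all algorithms, including local search.

### 1.1 Related works

Convex relaxation recovers incoherent matrices from random entries [6], and its optimal sampling rate is now known [17, 25]. Guarantees also exist for regularized factorizations [15], strong expanders [3], semi-random patterns [7] and specially constructed patterns [9]. High connectivity implies that a generic matrix is identifiable [14], but that result gives no algorithm. Parameterized algorithms are known for patterns close to a trivial one [12, 13], and worst-case hardness is studied in [10, 16, 19].

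The metric of [26] refines an earlier proposal [24] and parallels Renegar's condition number [22]. Our use of it is in the spirit of Bilu–Linial stability [4]. We know of no earlier bound on running time in terms of this metric for $r\ge2$.

Several of our tools are classical. Determining a dense instance from a small sample goes back to [2, 11], and small sets from which a threshold process reaches a whole graph are studied in [21]. Reducing a factorization problem to a polynomial system in few variables is the method of [1, 20]. We also use averaging from rigidity theory [8] and replication of rows as in [16]. Combined directly, these ideas lose logarithmic factors in the exponent. The main new step is Lemma 4.2, which removes this loss by finding equations of bounded *average* depth.

### 1.2 Notation

The norm $\|\cdot\|_1$ is entry-wise. The rows of $U^*$ are $u_1,\dots,u_n\in\mathbb R^r$. We regard $\Omega$ as a graph on $[n]$, with loops allowed, and write $N(i)=\{j:(i,j)\in\Omega\}$. A set of indices *spans* if its vectors span $\mathbb R^r$. The matrix $M^*$ is $\mu$-incoherent if the orthogonal projection onto its range has diagonal entries at most $\mu r/n$.

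An algorithm receives $r$, $\Omega$ and the observed entries of a positive multiple of $M^*$. These entries are rational, and $L\ge n$ is the length of the input. The algorithm must return the whole matrix, whose entries are real algebraic numbers. *Randomized ETH* states that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\gamma N})$.

### 1.3 Organization

Section 2 defines the metric in general rank and gives its basic properties. Section 3 compares it with existing conditions, and Section 4 contains the main theorems. Supporting proofs and the asymmetric case are in the appendices.

## 2 Complexity metric in general rank and basic properties

As in [26], we normalize instances by $\|C\|_1=\|U^*\|_1=1$. Let $\mathcal D$ be the set of normalized pairs $(C,U^*)$ for which (1.1) has a global minimizer $U$ with $UU^T\ne M^*$.

**Definition 2.1.** For $\alpha\in(0,1)$, the complexity metric is

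$$\mathbb D_\alpha(C,U^*)=\Big[\inf_{(\tilde C,\tilde U)\in\mathcal D}\ \alpha\|C-\tilde C\|_1+(1-\alpha)\|U^*-\tilde U\|_1\Big]^{-1}.$$

For $r=1$, this is the metric of [26]. Our upper bound holds for every choice of the factor $U^*$. For $n\ge3$, deleting the lightest row and column of $C$ and renormalizing shows that

$$\mathbb D_\alpha\ge n/(4\alpha). \tag{2.1}$$

We use two probability distributions on $[n]$:

$$\pi_i=\|u_i\|_1,\qquad q_i=\frac1{2n}+\frac{y_i}{2\sum_jy_j},\quad\text{where } y_i=\sum_{j\in N(i)}|M^*_{ij}|.$$

Only $q$ can be computed from the input.

A *field* is a family $\xi=(\xi_i)_{i\in[n]}$ of vectors in $\mathbb R^r$. It is *trivial* if $\xi_i=Au_i$ for all $i$ and one skew-symmetric matrix $A$. Each edge $e=\{i,j\}$ defines the functional

$$\rho_e(\xi)=\langle\xi_i,u_j\rangle+\langle u_i,\xi_j\rangle,$$

which vanishes on trivial fields. The algorithm uses the following consequences of a finite metric.

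**Lemma 2.1.** *Suppose that $\Omega\ne[n]^2$ and $\max\{2,2(1-\alpha)\mathbb D_\alpha\}\le s<\infty$. Then:*

*(a) For every $i$ and every proper subspace $H\subset\mathbb R^r$, we have $\pi\{j\in N(i):u_j\notin H\}\ge1/s$.*

*(b) The rank of $U^*$ is $r$, and $r\le s$.*

*(c) For every $i$, we have $q_i\ge\pi_i/\theta$, where $\theta=2r\min\{\mu,s\}$.*

*(d) Every field on which all the functionals $\rho_e$ vanish is trivial.*

Next, we describe how to construct instances with a small metric. A graph $\Omega_0$ on $[b]$ with vectors $w_1,\dots,w_b\in\mathbb R^r$ is *$\eta$-robust* if every family $(w'_a)$ with $\max_a\|w'_a-w_a\|_1\le\eta$ has two properties:

- its inner products on $\Omega_0$ determine its Gram matrix among all families in $\mathbb R^r$;
- the vectors $w'_a$ in each neighborhood of $\Omega_0$ span $\mathbb R^r$.

For $n\ge b$, split $[n]$ into $b$ classes whose sizes differ by at most one. Give every index in class $a$ the vector $w_a$, and observe $(i,j)$ when the corresponding pair of classes lies in $\Omega_0$. With uniform weights and after normalization, this is the *replicated instance*.

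**Lemma 2.2.** *Suppose that $(\Omega_0,w)$ is $\eta$-robust, $\|w_a\|_1\le4$ for all $a$, and $\Omega_0$ has at most $4rb$ ordered pairs. Then the replicated instance satisfies*

$$\mathbb D_\alpha\le\max\Big\{\frac{32rn}{\alpha},\ \frac{16b}{\eta(1-\alpha)}\Big\}\qquad\text{for all }\alpha\in(0,1).$$

Both lemmas are proved in Appendix A.

## 3 Connections to existing results

In this section, $1-\alpha=\Theta(1/n)$.

### 3.1 RIP condition and Bernoulli model

For (1.1), the restricted isometry property (RIP) forces every weight to be positive, so the input already contains $M^*$.

At the other extreme, a sparse pattern has a large metric. Take $r=1$ and $u_i=1/n$, and observe entries independently with probability $p\ge(\log n)/n$, where $p\to0$. With high probability, the first row has $O(np)$ observed entries. Lemma 2.1(a) with $H=\{0\}$ then gives $\mathbb D_\alpha=\Omega(n/p)$.

Consequently, the $O(n)$ estimate for the Bernoulli model in [26, Section 3.2] cannot hold for this range of $\alpha$ and $p$. We do not use that estimate. Our algorithm complements the guarantees for sparse random patterns and does not subsume them.

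### 3.2 Convex relaxation

A metric of minimum order does not make trace minimization exact. The loopless triangle with $r=1$ and $w=(1,1,3)^T$ is $1/2$-robust, so its replications have $\mathbb D_\alpha=O(n)$. However,

$$\begin{pmatrix}2&1&3\\1&2&3\\3&3&6\end{pmatrix}\succeq0$$

has the same off-diagonal entries as $ww^T$, and its trace is $10$ instead of $11$. Its replication therefore has a smaller trace than the ground truth whenever $3$ divides $n$.

## 4 Theoretical results for general instances

**Theorem 4.1.** *There is a randomized algorithm that recovers $M^*$ exactly from every instance with $\mathbb D_\alpha<\infty$ in expected time*

$$\exp\big[O\big(r^2s\log(2r)+rs\log\min\{\mu,s\}\big)\big]\,L^{O(1)},\qquad s=\max\{2,2(1-\alpha)\mathbb D_\alpha\}.$$

*The implied constants are absolute. The algorithm is not given $\alpha$, $s$ or $\mu$.*

Call a function $\varphi:\mathbb N\to\mathbb N$ *admissible* if it is computable in time $n^{O(1)}$ and satisfies

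$$\varphi(n)\le n,\qquad\varphi(n+1)\le2\varphi(n),\qquad\varphi(n)/\log n\to\infty.$$

**Theorem 4.2.** *Assume randomized ETH and fix $r\ge2$. There is a constant $c>0$ with the following property. For every admissible $\varphi$, no algorithm running in time $O(2^{c\varphi(n)})$ recovers, with probability at least $2/3$, every $64$-incoherent rank-$r$ instance satisfying*

$$\mathbb D_\alpha\le\max\Big\{\frac{32rn}{\alpha},\ \frac{\varphi(n)}{1-\alpha}\Big\}\qquad\text{for all }\alpha\in(0,1).$$

*This remains true when the input entries belong to a fixed finite set.*

**Corollary 4.3.** *Fix $r\ge2$ and $\mu\ge64$, and consider $\mu$-incoherent rank-$r$ instances.*

*(a) If $1-\alpha=\Theta(1/n)$, instances with $\mathbb D_\alpha=O(n\log n)$ can be solved in expected polynomial time.*

*(b) If $1-\alpha=\Theta(1/n)$ and $\varphi$ is admissible, instances with $\mathbb D_\alpha\le n\varphi(n)$ can be solved in expected time $2^{O(\varphi(n))}L^{O(1)}$. Under randomized ETH, they require time $2^{\Omega(\varphi(n))}$.*

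*(c) If $\alpha$ is constant and randomized ETH holds, instances with $\mathbb D_\alpha=O(n)$ can require time $2^{\Omega(n)}$.*

*Proof.* The upper bounds follow from Theorem 4.1. For (b), apply Theorem 4.2 to the admissible function $\lceil c'\varphi\rceil$ with a small rational $c'>0$. For (c), take $\varphi(n)=n$. ∎

By (2.1), the instances in (c) have a metric of the smallest possible order.

### 4.1 Small complexity case

If every entry is observed, the algorithm returns its input. We therefore assume that $\Omega\ne[n]^2$, and we let $s$ be an integer for which Lemma 2.1 holds.

The algorithm treats the vectors of a small set $S$ of *seeds* as unknowns and expresses all other vectors through them. Define the increasing sequence

$$S^0=S,\qquad S^{\tau+1}=S\cup\{i:N(i)\cap S^\tau\text{ spans}\}.$$

The *depth* $\operatorname{dep}_S(i)$ is the least $\tau$ with $i\in S^\tau$. Adding seeds cannot increase it. Set

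$$\delta=e^{-8r},\qquad t=\lceil\ln s\rceil+1.$$

We begin with an ideal sampling process. It depends on the ground truth and is used only in the analysis.

**Lemma 4.1.** *There is a random finite, non-empty sequence $z$ of indices, with underlying set $S$, such that:*

*(a) For all $i$ and $j\ge0$, $\ \mathbb P[\operatorname{dep}_S(i)>j]\le\delta^j$. All depths are at most $t$ with probability at least $9/10$.*

*(b) The expected number of occurrences of an index $a$ is at most $70rs\pi_a$.*

*(c) No outcome is a proper prefix of another. Each outcome has probability $e^{\Lambda(z)}\prod_k\pi_{z_k}$, where $\Lambda\ge0$ and $\mathbb E\Lambda\le70rs$.*

The proof is in Appendix B.1.

Suppose that all depths are finite. For each $i\notin S$, fix $r$ neighbors of smaller depth with independent vectors, and call them the *parents* of $i$. Let $P_i$ consist of the parent edges of $i$ and of all its ancestors, with $P_i=\emptyset$ for seeds. By induction,

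$$|P_i|\le(2r)^{\operatorname{dep}_S(i)}-1. \tag{4.1}$$

Every $\zeta\in(\mathbb R^r)^S$ extends uniquely to a field $\hat\zeta$ on which the functionals of all parent edges vanish. The value $\hat\zeta_i$ is already forced by the edges in $P_i$. The restriction of a trivial field to $S$ extends to that same field. For $e=\{i,j\}$, put

$$\hat\rho_e(\zeta)=\rho_e(\hat\zeta),\qquad\tau_e=\max\{1,\operatorname{dep}_S(i),\operatorname{dep}_S(j)\}.$$

Call $S$ *good* if all depths are at most $t$ and there is an edge set $B$ such that:

- the functionals $\hat\rho_e$, $e\in B$, are linearly independent;
- their common kernel consists of the restrictions of trivial fields to $S$;
- $\sum_{e\in B}\tau_e\le2000r^2s$.

An edge of depth $\tau$ will give an equation of degree at most $(4r)^\tau$. The last condition therefore bounds the product of the degrees. It does not follow directly from Lemma 4.1, because $B$ depends on the seeds and could consist of unusually deep edges. We handle this dependence with a minimality argument.

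**Lemma 4.2.** *Choose $K$ uniformly from $[1400rs]$ and draw $K$ independent indices from $q$. The resulting set is good with probability at least $(e\theta)^{-1400rs}/(2800rs)$.*

*Proof.* Say that an edge set *pins* $T\subset[n]$ if every field annihilated by its functionals agrees on $T$ with some trivial field. A *skeleton* consists of edge sets $E_0$ and $(L_a)_{a\in[n]}$ such that

$$E_0\cup\bigcup_{a\in T}L_a\ \text{ pins } T\ \text{ for every }T\subset[n],\qquad\sum_a\pi_a|L_a|\le30r.$$

By Lemma 2.1(d), taking all edges as $E_0$ and $L_a=\emptyset$ gives a skeleton. Fix a skeleton that minimizes $h=|E_0|$.

**Step I: random seeds.** Run the process of Lemma 4.1 twice independently. This gives sequences $z',z''$ with sets $S',S''$. Let $S=S'\cup S''$, and let $K$ be the total length. Put

$$E_1=E_0\cup\bigcup_{a\in S}L_a.$$

Define $\omega_S(i)=(2r)^{\operatorname{dep}_S(i)}$ if the depth is at least $2$, and $\omega_S(i)=0$ otherwise. Let

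$$X=\sum_{\{i,j\}\in E_1}\big[\omega_S(i)+\omega_S(j)\big].$$

We have $\omega_S\le\min\{\omega_{S'},\omega_{S''}\}$ and

$$\mathbb E\,\omega_{S'}(i)\le\sum_{j\ge2}(2r)^j\delta^{j-1}\le8r^2\delta.$$

For the edges of $L_a$ with $a\in S'$, bound $\omega_S$ by $\omega_{S''}$, which is independent of $S'$. Do the reverse for $a\in S''$. Lemma 4.1(b) then gives

$$\mathbb EX\le16r^2\delta\,(h+140rs\cdot30r).$$

By (4.1), we also have $\mathbb E|P_a|\le2r+8r^2\delta\le3r$.

Apply Markov's inequality four times, each with failure probability $1/10$, and use Lemma 4.1(a). With probability at least $1/2$, all depths are at most $t$ and

$$\begin{gathered}K\le1400rs,\qquad\Lambda(z')+\Lambda(z'')\le1400rs,\\ \sum_a\pi_a|P_a|\le30r,\qquad X\le160r^2\delta\,(h+4200r^2s).\end{gathered} \tag{4.2}$$

We show that every such outcome is good.

**Step II: a new skeleton.** Since $E_1$ pins $S$, the common kernel of the $\hat\rho_e$, $e\in E_1$, consists of the restrictions of trivial fields. Choose $B\subset E_1$ whose functionals form a basis of their span. Then $|B|\le rK$. Define

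$$E_0'=B\cup\bigcup_{\{i,j\}\in B}(P_i\cup P_j),\qquad L'_a=P_a.$$

Suppose that $\xi$ is annihilated by $E_0'\cup\bigcup_{a\in T}L'_a$, and let $\zeta=\xi|_S$. The parent edges force $\xi=\hat\zeta$ on $T$ and at the endpoints of $B$. Hence $\hat\rho_e(\zeta)=0$ for all $e\in B$, so $\hat\zeta$ is trivial. Together with the third bound in (4.2), this shows that $(E_0',L')$ is a skeleton.

Minimality of $h$ and (4.1) give

$$h\le|E_0'|\le4r|B|+X\le5600r^3s+X.$$

Since $160r^2\delta\le0.055\,r^{-3}$, the last bound in (4.2) yields $X\le0.055\,(9800s+X)$. Thus $X\le600s$, and

$$\sum_{e\in B}\tau_e\le|B|+X\le2000r^2s.$$

**Step III: change of measure.** By Lemma 4.1(c), distinct pairs $(z',z'')$ have distinct concatenations. Consider a pair satisfying (4.2). By Lemmas 2.1(c) and 4.1(c), the sampling in the statement produces its concatenation with probability at least

$$\frac{(e\theta)^{-1400rs}}{1400rs}\,\mathbb P(z')\,\mathbb P(z'').$$

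Summing over the outcomes found in Step I completes the proof. ∎

We now turn a good seed set into a polynomial system. Rescale the observed entries to be integers, and introduce an unknown $x_i\in\mathbb R^r$ for each seed. For seeds, set $(p_i^\tau,d_i^\tau)=(x_i,1)$ for all $\tau$. For every other index, start from $(p_i^0,d_i^0)=(0,0)$ and define

$$G_i^\tau=\sum_{j\in N(i)}p_j^\tau(p_j^\tau)^T,\qquad d_i^{\tau+1}=\det G_i^\tau,\qquad p_i^{\tau+1}=\operatorname{adj}(G_i^\tau)\sum_{j\in N(i)}M^*_{ij}\,d_j^\tau\,p_j^\tau.$$

This is weighted least squares with the denominators cleared. For an edge $e=\{i,j\}$, let

$$F_e^\tau=\langle p_i^\tau,p_j^\tau\rangle-M^*_{ij}\,d_i^\tau d_j^\tau.$$

These polynomials depend only on the input and on $S$. Each round multiplies degrees by at most $2r$, so $\deg F_e^\tau\le(4r)^\tau$ for $\tau\ge1$. Their coefficients have $(4r)^\tau L^{O(1)}$ bits. Using division-free determinant algorithms, they can be evaluated by a straight-line program of size $\tau L^{O(1)}$.

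**Lemma 4.3.** *Suppose that all depths are finite, and let $x^*=(u_i)_{i\in S}$. At $x^*$, we have $p_i^\tau=d_i^\tau u_i$, and $d_i^\tau\ne0$ exactly when $i\in S^\tau$. In particular, every $F_e^\tau$ vanishes at $x^*$. Moreover, if $\tau_e\le\tau$, then $\hat\rho_e$ is a linear combination of the differentials at $x^*$ of the polynomials $F_{e'}^\tau$.*

The proof is in Appendix B.2. We solve the system with the following special case of [23, Theorem 1].

**Fact 4.4** (Safey El Din and Schost). *Let $f_1,\dots,f_m$ be integer polynomials in $m$ variables, given by a straight-line program, with degree bounds $\Delta_1,\dots,\Delta_m\ge1$ and a bound on the bit size of their coefficients. A randomized algorithm returns, with probability at least $1/2$, a univariate parametrization of all common complex zeros at which the Jacobian is invertible. Its running time is polynomial in $\prod_k\Delta_k$, the size of the program and the coefficient bound.*

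*Proof of Theorem 4.1.* One trial with parameter $s$ consists of the following steps.

1. Draw $S$ as in Lemma 4.2, and abort if $|S|<r$.
2. Choose $r$ seeds $a_1<\dots<a_r$ uniformly. For each $k$, set the last $r-k$ coordinates of $x_{a_k}$ to zero. This leaves $m=r|S|-\binom r2$ unknowns.
3. Draw independent integers $\tau_1,\dots,\tau_m\ge1$ with $\mathbb P[\tau_k=j]=2^{-j}$. Abort if their sum exceeds $2000r^2s$.
4. Form $f_k=\sum_ec_{ke}F_e^{\tau_k}$ for $k\in[m]$, with independent uniform coefficients $c_{ke}\in[2m]$. Apply Fact 4.4.
5.At each real point returned, test whether all $d_i^t\ne0$ and all $F_e^t=0$. If so, output the Gram matrix of the vectors $p_i^t/d_i^t$.

Any output is a positive semi-definite completion of rank at most $r$, so it equals $M^*$. The product of the degree bounds is at most $(4r)^{2000r^2s}$. Step 5 uses sign determination at real roots of a univariate polynomial, which takes time polynomial in the degrees and bit sizes. Hence a trial takes expected time $(2r)^{O(r^2s)}L^{O(1)}$.

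Suppose that $S$ is good. Then $S$ spans, because either $S=[n]$ or some index has depth one. So Step 2 selects independent vectors with probability at least $2^{-|S|}$.

Rotate $U^*$ so that these vectors have the prescribed zero coordinates. A trivial field that preserves these zeros comes from a matrix that is both triangular and skew-symmetric, so the field is zero. Trivial fields restrict to a space of dimension $\binom r2$ on $S$. It follows that $B=\{e_1,\dots,e_m\}$ has exactly $m$ edges, and that their functionals are independent on the $m$ remaining coordinates.

With probability at least $2^{-2000r^2s}$, Step 3 selects $\tau_k=\tau_{e_k}$ for all $k$. By Lemma 4.3, the Jacobian determinant of $(f_1,\dots,f_m)$ at $x^*$ is then a nonzero polynomial of degree $m$ in the $c_{ke}$. By the Schwartz–Zippel lemma, its value is nonzero with probability at least $1/2$. In that case, Fact 4.4 returns $x^*$ with probability at least $1/2$, and $x^*$ passes Step 5.

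Combining these estimates with Lemma 4.2, a trial succeeds with probability at least

$$\exp\big[-O(r^2s+rs\log\theta)\big].$$

Repeating trials gives the stated expected time.

To dispense with knowledge of $s$, interleave the trials for $s=2^k$, $k\ge1$. Give parameter $2^k$ a share $1/[k(k+1)]$ of the steps. The bound absorbs this overhead. ∎

### 4.2 Large complexity case

A *one-in-three system* is a list of constraints $R(\ell_1,\ell_2,\ell_3)$, each requiring exactly one of three Boolean literals to be true. Its size $\nu$ is the number of variables plus the number of constraints.

**Lemma 4.5.** *Under randomized ETH, there is $\gamma>0$ such that no algorithm running in time $O(2^{\gamma\nu})$ solves every uniquely satisfiable one-in-three system with probability at least $2/3$.*

To bound the metric, we need an encoding whose solution stays unique under every perturbation of a fixed small size.

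**Lemma 4.6.** *Fix $r\ge2$. There is $\eta\in(0,1]$ with the following property. From a one-in-three system of size $\nu$, one can compute in polynomial time a graph $\Omega_0$ on $b=\Theta_r(\nu)$ indices, with at most $4rb$ ordered pairs, and edge values from a fixed finite set.*

*If the system has exactly one solution, these values are the inner products of an $\eta$-robust family $(w_a)$ with $\|w_a\|_1\le4$. Each standard basis vector occurs in this family at least $b/(2r)$ times, and the solution can be read from the signs of its Gram matrix.*

The proofs are in Appendices B.3 and B.4.

*Proof of Theorem 4.2.* Apply Lemma 4.6 to a uniquely satisfiable system. Let $n$ be the least integer with $\varphi(n)\ge16b/\eta$. Admissibility gives

$$n\ge b,\qquad\varphi(n)\le32b/\eta,\qquad n=2^{o(\nu)}.$$

The observations of the replicated instance can be written down without knowing the solution. By Lemma 2.2, this instance satisfies the required bound on $\mathbb D_\alpha$.

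Its unnormalized factor $W$ satisfies $W^TW\succeq\frac n{4r}I$, and every row has squared Euclidean norm at most $16$. Thus the instance has rank $r$ and is $64$-incoherent.

An algorithm as in the theorem would therefore solve the system in time $2^{32cb/\eta+o(\nu)}$. For small enough $c$, this contradicts Lemma 4.5. ∎

## 5 Conclusions

For fixed rank $r\ge2$, bounded incoherence and $1-\alpha=\Theta(1/n)$, the quantity $\mathbb D_\alpha/n$ proposed in [26] bounds the exponent of the running time of noiseless matrix completion. Under randomized ETH, this bound is sharp, and polynomial time ends at $\mathbb D_\alpha=\Theta(n\log n)$.

Two quantitative gaps remain. For unbounded incoherence, the upper and lower exponents differ by a factor of at most $O(\log s)$. We have also not determined the optimal dependence on the rank. Whether a local search method can attain Theorem 4.1 is open.

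## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

We first prove that

$$\sum_{j\in N(i)}|\langle x,u_j\rangle|\ge\|x\|_\infty/s\qquad\text{for all }i\text{ and all }x\in\mathbb R^r. \tag{A.1}$$

Assume that $\|x\|_\infty=x_k=1$, and call the left side $\beta$. We may assume that $\beta<1$. Form $U'$ by replacing $u_j$ with $u_j-\langle x,u_j\rangle e_k$ for each $j\in N(i)$. The new rows lie in $x^\perp$, and $\|U'-U^*\|_1=\beta$.

Choose an index $a$ with $N(a)\subset N(i)$ and $N(a)\ne[n]$. If row $i$ is incomplete, take $a=i$. Otherwise, take any incomplete row.

**Case I: $a\notin N(a)$.** Adding a large multiple of $x$ to row $a$ of $U'$ preserves the observations and changes entry $(a,a)$.

**Case II: $a\in N(a)$.** Choose $a'\notin N(a)$. Perturb rows $a$ and $a'$ by arbitrarily small amounts so that neither lies in $x^\perp$. Reflecting row $a$ in $x^\perp$ now preserves the observations and changes entry $(a,a')$.

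In both cases, $(C,U'/\|U'\|_1)$ lies in the closure of $\mathcal D$. Normalization moves $U'$ by at most $\beta$. Hence $1/\mathbb D_\alpha\le2(1-\alpha)\beta$, which proves (A.1).

For (a), take a nonzero $x\perp H$ and use $|\langle x,u_j\rangle|\le\|x\|_\infty\pi_j$.

For (b), part (a) gives full rank. Taking $x=e_k$ in (A.1) shows that each column of $U^*$ has $\ell_1$-norm at least $1/s$, so $r\le s$.

For (c), taking $x=u_i$ gives $y_i\ge\pi_i/(rs)$. Also, $y_i\le\pi_i$, so $\sum_jy_j\le1$ and $q_i\ge\pi_i/(2rs)$. Next, each column $v$ of $U^*$ satisfies

$$\|v\|_\infty^2\le\frac{\mu r}n\|v\|_2^2\le\frac{\mu r}n\|v\|_\infty\|v\|_1.$$

Dividing by $\|v\|_\infty$ and summing over the columns gives $\pi_i\le\mu r/n$. Thus $q_i\ge\pi_i/(2r\mu)$.

For (d), let $\Xi$ have the vectors of the field as its rows. The factors $U^*\pm\epsilon\Xi$ give the same observations. For small $\epsilon$, the corresponding normalized instances are not degenerate, so $U^*\Xi^T+\Xi(U^*)^T=0$. Projecting onto the orthogonal complement of the range of $U^*$ gives $\Xi=U^*A$ for some $A$. Substitution gives $A+A^T=0$. ∎

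### A.2 Proof of Lemma 2.2

Let $k=\lfloor n/b\rfloor\ge n/(2b)$. Write $U^*=W/Z$, where $W$ is the unnormalized factor and $Z\le4n$. We have $|\Omega|\le4rb(2k)^2\le16rnk$.

It suffices to show that $(\tilde C,\tilde U)\notin\mathcal D$ whenever

$$\|C-\tilde C\|_1<\frac1{32rn},\qquad\|U^*-\tilde U\|_1<\frac\eta{16b}.$$

Fewer than $k/2$ entries of $\Omega$ have zero weight in $\tilde C$. Discard every index whose row contains such an entry. Since $\|W-Z\tilde U\|_1<\eta k/2$, fewer than $k/2$ rows of $Z\tilde U$ differ from those of $W$ by more than $\eta$. Discard these indices too.

Each class still contains an index, and we choose one as its representative. Since $\tilde C$ is symmetric, all edges at the representatives survive. By robustness, any solution agrees with $\tilde U$ on the representatives after an orthogonal transformation. Every other index is adjacent to a spanning set of representatives, so its vector also agrees with $\tilde U$. ∎

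## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

Start with $A_0=\emptyset$. At stage $j\ge0$, put $R_j=[n]\setminus A_j$ and $\beta_j=\pi(R_j)$. If $\beta_j\ge1/s$, draw a batch $Z_j$ of

$$K_j=\lceil64rs\beta_j\rceil\le65rs\beta_j$$

independent indices from $\pi$ conditioned on $R_j$. Otherwise, let $Z_j$ be empty. Set

$$A_{j+1}=A_j\cup Z_j\cup\{i:N(i)\cap(A_j\cup Z_j)\text{ spans}\}.$$

If $\beta_j<1/s$, then $A_{j+1}=[n]$ by Lemma 2.1(a). Every non-empty batch enlarges $A_j$, so the process terminates. Let $z$ be the concatenation of the batches. By induction, $A_j\subset S^j$.

Condition on a history with $i\in R_j$ and $\beta_j\ge1/s$. During the next batch, let $H$ be the span of the neighbors of $i$ that lie in $A_j$ or have already been drawn. If $H\ne\mathbb R^r$, the neighbors with vectors outside $H$ lie in $R_j$ and have mass at least $1/s$. The next draw therefore enlarges $H$ with probability at least $1/(s\beta_j)$.

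A binomial variable with mean at least $64r$ is smaller than $r$ with probability at most $e^{-8r}$. Hence

$$\mathbb P[i\in R_j]\le\delta^j,\qquad\mathbb E\beta_j\le\delta^j.$$

For $j=\lceil\ln s\rceil$, Markov's inequality gives $\mathbb P[\beta_j\ge1/s]\le s^{-7}<1/10$. This proves (a).

The expected number of occurrences of $a$ is at most

$$65rs\pi_a\sum_j\mathbb P[a\in R_j]\le70rs\pi_a,$$

which proves (b).

The previous draws determine the batch boundaries and whether the process stops, so the outcomes are prefix-free. Their probabilities have the stated form with $\Lambda=\sum_jK_j\ln(1/\beta_j)$, summed over non-empty batches. Since $\beta\ln(1/\beta)\le\sqrt\beta$,

$$\mathbb E\Lambda\le65rs\sum_{j\ge0}\delta^{j/2}\le70rs.\qquad∎$$

### B.2 Proof of Lemma 4.3

Suppose that $p_j^\tau=d_j^\tau u_j$ at $x^*$ for all $j$. Then

$$G_i^\tau=\sum_{j\in N(i)}(d_j^\tau)^2u_ju_j^T,\qquad\sum_{j\in N(i)}M^*_{ij}\,d_j^\tau p_j^\tau=G_i^\tau u_i.$$

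The assertions about $p_i^\tau$, $d_i^\tau$ and $F_e^\tau$ follow by induction.

For the last assertion, suppose that $\zeta$ is annihilated by the differentials of all the $F_{e'}^\tau$. For $i\in S^\tau$, let $\xi_i$ be the derivative of $p_i^\tau/d_i^\tau$ at $x^*$ in the direction $\zeta$. Then $\xi|_S=\zeta$.

For an edge $e'=\{i,j\}$ inside $S^\tau$, the directional derivative of $F_{e'}^\tau$ equals $d_i^\tau d_j^\tau\rho_{e'}(\xi)$. Thus $\rho_{e'}(\xi)=0$ for all such edges. They include the parent edges of every index in $S^\tau$, so $\xi=\hat\zeta$ on $S^\tau$. Therefore $\hat\rho_e(\zeta)=0$ whenever $\tau_e\le\tau$, and the claim follows by linear duality. ∎

### B.3 Proof of Lemma 4.5

We use two published results.

- If 3-SAT formulas with at most one solution can be decided in randomized time $O(2^{\epsilon N})$ for every $\epsilon>0$, then randomized ETH fails [5].
- For every $\epsilon>0$, a 3-CNF formula on $N$ variables can be rewritten, in time $2^{\epsilon N}N^{O(1)}$, as an equivalent disjunction of at most $2^{\epsilon N}$ such formulas on the same variables, each with $O_\epsilon(N)$ clauses [18].

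If the original formula has at most one solution, so does each formula in the disjunction. Pad short clauses by repeating a literal. Then replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the following constraints in five new variables:

$$R(z_0,z_1,\ell_1),\quad R(z_0,z_2,\ell_2),\quad R(z_1,z_2,z_3),\quad R(z_0,\neg\ell_3,z_4).$$

The first three determine $z_0,\dots,z_3$, with $z_0=\neg\ell_1\wedge\neg\ell_2$. The fourth is satisfiable exactly when the clause holds, and it then determines $z_4$. The number of solutions is therefore preserved.

If the lemma failed, we could run a time-limited algorithm with arbitrarily small $\gamma$ on each resulting system and verify its output. This would decide the original formula in time $O(2^{3\epsilon N})$ for every $\epsilon>0$, a contradiction. ∎

### B.4 Proof of Lemma 4.6

**Anchors.** Begin with $r$ anchors whose Gram matrix is fully observed and equal to $I$. We identify them with $e_1,\dots,e_r$. Each variable or constraint index below is joined to $e_3,\dots,e_r$ with value zero, so we display only its first two coordinates.

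**Variables.** For each variable, introduce four indices

$$v_1=(1,a_1),\qquad v_2=(1,a_2),\qquad v_3=(a_3,1),\qquad v_4=(a_4,1).$$

Each coordinate equal to $1$ is imposed by an edge to an anchor. Give the edges $v_1v_2$, $v_2v_3$, $v_3v_4$, $v_4v_1$ the values $2,-2,-2,2$. These equations read

$$a_1a_2=1,\qquad a_2+a_3=-2,\qquad a_3a_4=-3,\qquad a_4+a_1=2. \tag{B.1}$$

Each equation is the graph of a Möbius map, and their composition is $a\mapsto(a+2)/(2a+1)$. Its fixed points are $\pm1$, and both are simple. So (B.1) has exactly two solutions, indexed by $\sigma=a_1\in\{\pm1\}$. We interpret $+1$ as true.

**Constraints.** Let $\epsilon_1,\epsilon_2,\epsilon_3\in\{\pm1\}$ be the values of the literals in a constraint. Put

$$t_1=\epsilon_1-2,\qquad t_2=\epsilon_2+2,\qquad t_3=-(\epsilon_3+1)/2.$$

Each $t_k$ equals $\lambda\sigma+\kappa$ for known constants $\lambda,\kappa$ and the sign $\sigma$ of one variable. Using that variable's index $v_1$, introduce $f_k$ and $g_k$ with

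$$\langle f_k,e_1\rangle=1,\quad\langle f_k,v_1\rangle=1-\lambda,\quad\langle g_k,e_2\rangle=1,\quad\langle g_k,f_k\rangle=\kappa.$$

These equations force $f_k=(1,-\lambda\sigma)$ and $g_k=(t_k,1)$.

Introduce one more index $h$ with $\langle h,g_1\rangle=-1$ and $\langle h,g_2\rangle=1$. Since $2\le t_2-t_1\le6$, this determines $h$, and

$$\langle h,g_3\rangle=-\frac{\epsilon_1+\epsilon_2+\epsilon_3+1}{t_2-t_1}. \tag{B.2}$$

Add a *check edge* $hg_3$ with value zero. The quantity (B.2) vanishes if the constraint holds, and it has absolute value at least $1/3$ otherwise.

**Copies of the anchors.** If $b_0$ indices have been introduced so far, add $b_0$ copies of each anchor. Join each copy to all the original anchors.

Now $b=(r+1)b_0$. Each non-anchor index accounts for at most $r+1$ edges, so there are at most $4rb$ ordered pairs. A satisfying assignment gives vectors of $\ell_1$-norm at most $4$, and every neighborhood spans. The assignment is given by the inner products $\langle v_1,e_2\rangle$.

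**Robustness.** Change every prescribed value by at most $\eta'$, where $\eta'$ is small. After an orthogonal transformation, the anchors of any solution are the rows of the positive square root of their Gram matrix.

The edges to the anchors confine each $v_k$ to a line, which we parametrize by its inner product with the remaining anchor. The four cycle equations are affine in each parameter, with coefficients close to those of (B.1). They still define Möbius maps. Their composition has exactly two fixed points on the projective line, one near $1$ and one near $-1$. Every other vector is determined by a linear system close to an invertible one.

It follows that any solution is determined by a choice $\sigma$ of one sign per variable. For fixed $\sigma$, the inner product on a check edge is a continuous function of a bounded number of prescribed values. Only finitely many such functions occur, and their list depends only on $r$. We can therefore choose $\eta'\le1/8$, depending only on $r$, so that this inner product is always within $1/8$ of (B.2).

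Its prescribed value is within $1/8$ of zero. Since $1/4<1/3$, the assignment $\sigma$ must satisfy every constraint. There is only one such assignment, so the perturbed values determine at most one Gram matrix.

Finally, choose $\eta$ so that moving each vector by at most $\eta$ changes inner products by at most $\eta'$ and preserves the spanning property. This choice depends only on $r$. ∎

## C Analysis for the asymmetric case

Let $M^*=U^*(V^*)^T\in\mathbb R^{n_1\times n_2}$, where both factors have $r$ columns, and put $n=n_1+n_2$. Normalize by $\|C\|_1=\|U^*\|_1=\|V^*\|_1=1$. An instance is degenerate if a second matrix of rank at most $r$ has the same observations. Following [26], the metric is the inverse distance to the degenerate instances with respect to

$$\alpha\|C-\tilde C\|_1+(1-\alpha)\big(\|U^*-\tilde U\|_1+\|V^*-\tilde V\|_1\big).$$

Incoherence now refers to both the row space and the column space, with $n_1$ or $n_2$ in place of $n$.

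**Theorem C.1.** *Theorems 4.1 and 4.2 hold for the asymmetric problem, with incoherence $80$ in place of $64$.*

*Proof.* Regard $\Omega$ as a bipartite graph. A field is now trivial if it equals $Au_i$ on the rows and $-A^Tv_j$ on the columns, for one arbitrary matrix $A$.

*Upper bound.* To prove (A.1) for a row $i$, move its neighbors into $x^\perp$ as before. Choose an incomplete row $a$ with $N(a)\subset N(i)$. Perturb a column outside $N(a)$ so that its vector is not in $x^\perp$. Adding $x$ to $u_a$ then gives a second completion. Columns are treated in the same way.

Let $\pi$ assign to each index half the $\ell_1$-norm of its vector. In $q$, replace the term $1/(2n)$ by $1/(4n_1)$ on rows and by $1/(4n_2)$ on columns. The proofs of Lemma 2.1(a)–(c) then apply with $2s$ in place of $s$.

For (d), let $X,Y$ be the row and column parts of the field. Compare the products $(U^*+\epsilon X)(V^*+\epsilon Y)^T$ and $(U^*-\epsilon X)(V^*-\epsilon Y)^T$. This gives $X(V^*)^T+U^*Y^T=0$, which forces a trivial field because both factors have full rank.

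Lemmas 4.1–4.3 are unchanged. A good seed set contains $r$ independent vectors on one side. In Step 2 of the algorithm, set the $r$ selected unknown vectors equal to $e_1,\dots,e_r$. This removes the $r^2$ trivial directions and leaves $m=r|S|-r^2$ unknowns. If $m=0$, go directly to Step 5. The rest of the analysis is the same.

*Lower bound.* The construction in Appendix B.4 is bipartite apart from its anchors. The indices $v_1,v_3,g_k$ are rows, and $v_2,v_4,f_k,h$ are columns. Use $r$ anchors on each side, joined by an observed identity block, and add $b_0$ copies of each. In the robustness argument, normalize the row anchors to $e_1,\dots,e_r$. The data then determine the column anchors.

This graph has at most $2rb$ edges. In the proof of Lemma 2.2, fewer than $k/4$ entries are therefore lost, and we discard both endpoints of each. The same bound on the metric follows. Both unnormalized factors $W$ satisfy $W^TW\succeq\frac n{5r}I$, which gives incoherence at most $80$. ∎

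The same method applies to a purely combinatorial notion of distance. Call a rank-$r$ instance *$k$-stable* if it has two properties:

- It is *first-order identifiable*: only trivial fields are annihilated by all observed entries.
- After any set of at most $k$ rows and columns is deleted, the remaining submatrix has rank $r$ and is the only completion of its observations with rank at most $r$.

**Theorem C.2.** *For $k\ge1$, every $k$-stable instance can be solved in expected time $(2r)^{O(r^2n/k)}L^{O(1)}$, regardless of its incoherence. Under randomized ETH, for each fixed $r\ge2$ and admissible $\varphi$, the $\lfloor n/\varphi(n)\rfloor$-stable instances require time $2^{\Omega(\varphi(n))}$.*

*Proof.* Suppose that a row $i$ has at most $k$ neighbors whose vectors lie outside a hyperplane $x^\perp$. Delete these neighbors. The remaining columns still span, so adding $x$ to $u_i$ gives a second completion, contradicting stability. The same argument applies to columns.

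Lemma 2.1(a) therefore holds with $\pi$ uniform and $s=\lceil n/k\rceil$, and part (d) holds by assumption. Taking $q=\pi$ and $\theta=1$ in the algorithm gives the upper bound.

For the lower bound, use the instances from the proof of Theorem C.1. They are first-order identifiable because their metric is finite. Since $\varphi(n)\ge16b$, every class has more than $\lfloor n/\varphi(n)\rfloor$ members. Any permitted deletion leaves a representative of each class, and these representatives determine the remaining submatrix. The instances are therefore stable. ∎
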